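# Self-Correction in RL-Tuned Language Models: A Dichotomy and a Sharp Speed Limit via Broken Detailed Balance

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model tuned by KL-regularized reinforcement learning can revise its own output many times. Detailed balance has been proposed as the reason this improves answers. We compare the process with the base model, both with and without detailed balance, for scores in $[0,1]$ and KL coefficient $\beta$.

For every base model, large gains over repeated sampling require violations of detailed balance. Outside an event of vanishing probability, a trajectory that reaches a set of base probability $\epsilon$ in $\mathrm{polylog}(1/\epsilon)$ rounds accumulates squared violations of at least $(8-o(1))\coth^2(1/\beta)\log(1/\epsilon)$. The constant is optimal for every $\beta$. No mixing or drift condition is assumed.

For verifiable rewards and long answers revised by local edits, we prove a dichotomy. If the edit kernel satisfies detailed balance, self-correction does no harm on average and multiplies accuracy by at most $e^{2/\beta}$. If it does not, however small the violation, every continuous accuracy curve occurs in the limit for suitable verifiers. This includes a rise from 0 to 1 and a fall from 1 to 0.

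## 1 Introduction

Large language models (LLMs) are trained by reinforcement learning (RL) to correct their own answers (Kumar et al., 2024). Two basic questions about this remain disputed. Can RL and self-correction reach answers that are out of reach of sampling from the base model (Yue et al., 2025)? Can further rounds of correction make answers worse (Huang et al., 2024)?

Tan and Hong (2025) give a model in which both questions are precise. They view the optimal KL-regularized policy as a Markov chain on answers and show that it inherits detailed balance from the base model. Their convergence bounds assume a drift condition or a spectral gap for the tuned chain, and do not compare its output with that of the base model. Their analysis also takes detailed balance to be exact, whereas experiments support it only approximately (Song et al., 2025).

In this paper, we answer both questions in that model without assuming detailed balance. We first show that exact detailed balance imposes a ceiling: no number of rounds raises the probability of an answer by more than $e^{2/\beta}$. We then find the price of passing this ceiling (Theorem 4.3). In particular, if the log-ratio of forward to backward flow in the base model is at most $\delta$, reaching a set of base probability $\epsilon$ takes at least

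$$
(1-o(1))\,\frac{8\log(1/\epsilon)}{\delta^2\tanh^2(1/\beta)}
$$

rounds. For every $\beta$, an explicit family of models attains this constant as $\delta\to0$ (Theorem 4.5).

Turning to verifiable rewards, we show that escaping the ceiling needs no specially designed model. Suppose an answer has $n$ parts and each round edits one of them. For *every* edit kernel that violates detailed balance, a binary verifier can make the accuracy follow any prescribed continuous curve, uniformly over all rounds, as $n\to\infty$ (Theorem 5.4). With graded rewards, every such kernel reaches an exponentially rare set in $n$ rounds (Theorem 5.5). In this class, detailed balance is therefore necessary and sufficient both for self-correction to be harmless and for its benefit to be bounded.

## 2 Related Works

**Detailed balance and self-correction in LLMs.** Song et al. (2025) measure approximate detailed balance in LLM agents. Tan and Hong (2025) derive it from a symmetric base model; that tilting preserves reversibility also appears in Hallak and Dalal (2023). Song and Zhu (2026) show that a potential explains a growing share of the transition log-ratios as $\beta\to0$. We study the unexplained residual, which tuning leaves unchanged. Yang et al. (2025) model correctness as a two-state chain and obtain geometric accuracy curves. Theorem 5.4 shows that optimal tuning alone implies no such shape. Rohatgi et al. (2025) use a reversible backtracking walk to keep verifier errors from compounding, which is the same phenomenon as the ceiling in Proposition 4.1.

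**Broken detailed balance in statistical physics.** The idea that irreversibility permits discrimination beyond an equilibrium limit is Hopfield's (1974). Our extremal example is a ladder of the kind studied by Murugan et al. (2014). In physical terms, reward tuning is a symmetric, or kinetic, perturbation of all transitions at once. The closest bounds concern infinitesimal perturbations (Owen et al., 2020; Ptaszyński et al., 2024; Kwon et al., 2024) or finite local perturbations of a steady state (Bao and Liang, 2024). Bao and Liang note that their bounds weaken as more edges change, and list many-edge and transient response as open directions. Theorem 4.3 covers finite perturbations of all edges at all times, and does not depend on the number of states.

**Methods.** The proof of Theorem 4.3 combines a Schur test with a forward–backward decomposition in the spirit of Lyons and Zheng (1988). Section 5 uses the ratchet effect (Reimann, 2002) and the corrector method of homogenization (Bensoussan et al., 1978).

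## 3 Preliminary

Let $\mathcal S$ be a finite set of answers. The base model revises $f$ to $g$ with probability $P(g\mid f)$, where $P$ is irreducible with stationary law $p$.

**Assumption 3.1 (Reward Structure).** The reward is $r(f,g)=h(g)-h(f)$ for a score $h:\mathcal S\to[0,1]$.

This is the reward of Tan and Hong, with its range absorbed into $\beta$. Throughout, write

$$
\theta=1/\beta,\qquad W=e^\theta,\qquad \rho=\tanh\theta,\qquad w=e^{\theta h}\in[1,W].
$$

At each $f$, the policy maximizing $\mathbb E\,r(f,g)-\beta\,\mathrm{KL}\big(T(\cdot\mid f)\,\|\,P(\cdot\mid f)\big)$ is (Rafailov et al., 2023)

$$
T(g\mid f)=\frac{P(g\mid f)\,w(g)}{Z(f)},\qquad Z(f)=\sum_gP(g\mid f)\,w(g). \tag{1}
$$

The outcome reward $r(f,g)=h(g)$ gives the same policy. *Self-correction* is the Markov chain $(X_t)$ with kernel $T$ and first draft $X_0\sim p$. Let $\mu_t$ be the law of $X_t$ and let $R_t=\mathbb E\,h(X_t)$. Thus $R_0$ is the score of the base model.

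Define the base flow, the tuned flow, and the row sums of the latter:

$$
C(f,g)=p(f)P(g\mid f),\qquad M(f,g)=w(f)w(g)\,C(f,g),\qquad \pi(f)=\sum_gM(f,g).
$$

The measure $\pi=p\,w\,Z$ is not normalized. It satisfies

$$
T(g\mid f)=M(f,g)/\pi(f),\qquad p\le\pi\le e^{2\theta}p. \tag{2}
$$

The *defect* of a transition with $C(f,g)>0$ is

$$
a(f,g)=\log\frac{C(f,g)}{C(g,f)}\in(-\infty,\infty].
$$

Detailed balance means $a\equiv0$. With the potential $V=-\log\pi$, equation (2) gives

$$
\log\frac{T(g\mid f)}{T(f\mid g)}=V(f)-V(g)+a(f,g).
$$

So $a$ is also the residual in the detailed-balance relation of the tuned model, for every $h$ and $\beta$.

## 4 Behavior under Bounded Rewards

We begin with exact detailed balance, where short arguments suffice.

**Proposition 4.1 (Ceiling and No Harm).** *If $a\equiv0$, then for every $t\ge0$,*

$$
\mu_t\le e^{2\theta}p\qquad\text{and}\qquad R_t+R_{t+1}\ge2R_0+\beta\,\mathrm{KL}(\mu_t\|p).
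$$

*Proof.* Since $M$ is symmetric, $\pi$ is invariant for $T$. Hence $\mu_0\le\pi$ implies $\mu_t\le\pi\le e^{2\theta}p$.

The KL divergence from $\mu_t$ to the normalization of $\pi$ does not increase with $t$. Since $\log(\pi/p)=\theta h+\log Z$, this gives

$$
\mathrm{KL}(\mu_t\|p)\le\mathbb E_{\mu_t}[\theta h+\log Z]-\mathbb E_p[\theta h+\log Z].
$$

By (1), $\log Z(f)=\theta\,Th(f)-\mathrm{KL}(T(\cdot\mid f)\|P(\cdot\mid f))\le\theta\,Th(f)$. By Jensen's inequality, $\log Z\ge\theta\,Ph$. The right side above is therefore at most $\theta(R_t+R_{t+1}-2R_0)$. ∎

### 4.1 The Case of Broken Detailed Balance

Now let $P$ be arbitrary. Assign costs to transitions and trajectories by

$$
c(f,g)=\min\Big\{\frac{\rho^2}{8}\,a(f,g)^2,\ 2\theta\Big\},\qquad \Sigma_t=\sum_{s<t}c(X_s,X_{s+1}).
$$

The measure $\pi$ is no longer invariant. As a substitute, we dominate $M$ by a geometric mean of a forward flow and a backward flow.

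**Lemma 4.2 (Forward–Backward Factorization).** *Let $0<\gamma\le\frac12$ and $\kappa=\gamma/(1-\gamma)$. There are nonnegative matrices $F,B$ with the same support as $M$ such that, on this support,*

$$
M\,e^{-\kappa c}\le F^{1-\gamma}B^{\gamma}\quad\text{entrywise}, \tag{3}
$$

*and such that $\pi_F(f)=\sum_gF(f,g)$ and $\pi_B(f)=\sum_gB(g,f)$ satisfy*

$$
(1-\gamma)\pi_F+\gamma\pi_B=\pi. \tag{4}
$$

*Proof.* **Step 1: reduction to one pair of states.** Put $k=k(f,g)=(1+\rho)/(w(f)w(g))$. Since $(1+\rho)/(1-\rho)=e^{2\theta}$, we have $|k-1|\le\rho$, and hence $0<\gamma k<1$. Define

$$
\begin{aligned}
\widetilde M(f,g)&=(1-\gamma k)M(f,g)+\gamma k\,M(g,f)\\
&=M(f,g)-\gamma(1+\rho)\big(C(f,g)-C(g,f)\big).
\end{aligned}
$$

The row and column sums of $C$ both equal $p$, so $\widetilde M$ has row sums $\pi$. For (4) it therefore suffices to arrange

$$
(1-\gamma)F(f,g)+\gamma B(g,f)=\widetilde M(f,g). \tag{5}
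$$

On the diagonal, take $F=B=M$. Now fix a pair $f\ne g$ for which $x=M(f,g)$ and $y=M(g,f)$ are not both zero. Then $\tilde x=\widetilde M(f,g)$ and $\tilde y=\widetilde M(g,f)$ are positive. The function

$$
\Phi(s)=\frac{\tilde xs+\tilde y}{xs^{1-\gamma}+ys^\gamma}
=\frac{(1-\gamma k)(xs+y)+\gamma k\,(x+ys)}{xs^{1-\gamma}+ys^\gamma}
$$

tends to infinity as $s\to0$ and as $s\to\infty$. Let it attain its minimum $\Lambda$ at $s_0$. The equations $\Phi(s_0)=\Lambda$ and $\Phi'(s_0)=0$ give

$$
\tilde x=\Lambda\big[(1-\gamma)xs_0^{-\gamma}+\gamma ys_0^{\gamma-1}\big],\qquad
\tilde y=\Lambda\big[(1-\gamma)ys_0^{\gamma}+\gamma xs_0^{1-\gamma}\big].
$$

Set

$$
F(f,g)=\Lambda xs_0^{-\gamma},\quad B(f,g)=\Lambda xs_0^{1-\gamma},\quad F(g,f)=\Lambda ys_0^{\gamma},\quad B(g,f)=\Lambda ys_0^{\gamma-1}.
$$

In both directions, (5) holds and $F^{1-\gamma}B^\gamma=\Lambda M$. It remains to bound $\Phi$ from below, once for each term in the definition of $c$.

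**Step 2: the quadratic bound.** We may assume $x,y>0$. Put $b=a(f,g)/2$ and $s=e^{2z}$. Then

$$
\Phi=\frac{(1-\gamma k)\cosh(z+b)+\gamma k\cosh(z-b)}{\cosh\big(b+(1-2\gamma)z\big)}.
$$

The function $U\mapsto\cosh\sqrt U$ is convex on $[0,\infty)$. So the numerator is at least $\cosh\sqrt U$, where $U=z^2+b^2+2(1-2\gamma k)bz$. The denominator is $\cosh\sqrt{U'}$ with $U'=(b+(1-2\gamma)z)^2$, and

$$
U'-U=4\gamma(k-1)bz-4\gamma(1-\gamma)z^2\le\kappa(k-1)^2b^2\le\kappa\rho^2b^2.
$$

The function $\log\cosh\sqrt U$ is increasing and $\frac12$-Lipschitz. Hence $\log\Phi\ge-\kappa\rho^2a(f,g)^2/8$.

**Step 3: the constant bound.** By Hölder's inequality, $xs^{1-\gamma}+ys^\gamma\le(xs+y)^{1-\gamma}(x+ys)^\gamma$. Applying the weighted AM–GM inequality to the numerator then gives

$$
\Phi\ge\Big(\frac{1-\gamma k}{1-\gamma}\Big)^{1-\gamma}k^\gamma.
$$

If $k\le1$, this is at least $(1-\rho)^\gamma$. If $k>1$, the same bound follows from $\frac{1-\gamma k}{1-\gamma}\ge1-\kappa\rho\ge(1-\rho)^\kappa$, which uses $\kappa\le1$. Since $1-\rho\ge e^{-2\theta}$ and $\gamma\le\kappa$, we get $\log\Phi\ge-2\theta\kappa$. This proves (3). ∎

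The next theorem lets a perfect verifier inspect the answer at $N$ rounds, which may be arbitrarily late. For comparison, $N$ independent base samples find a set $G$ with probability at most $Np(G)$.

**Theorem 4.3 (Cost of Self-Correction).** *Let $G\subseteq\mathcal S$ be nonempty and let $I$ be a set of $N\ge1$ nonnegative integers. Put*

$$
\tau=\inf\{t\in I:X_t\in G\},\qquad L=\log\frac1{N\,p(G)}-\frac2\beta.
$$

*If $L>0$, then for every $0<\gamma\le\frac12$,*

$$
\mathbb P\big(\tau<\infty,\ \Sigma_\tau\le(1-\gamma)^2L\big)\le2e^{-\gamma^2L}.
$$

*Proof.* Take $F,B$ from Lemma 4.2. For a path $\omega=(f_0,\dots,f_t)$, define

$$
\mathcal F(\omega)=\prod_{s<t}\frac{F(f_s,f_{s+1})}{\pi_F(f_s)},\qquad
\mathcal B(\omega)=\prod_{s<t}\frac{B(f_s,f_{s+1})}{\pi_B(f_{s+1})}.
$$

The first is the probability of $\omega$ under a Markov chain run forward from $f_0$. The second is its probability under a Markov chain run backward from $f_t$.

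By (4), $\pi\ge\pi_F^{1-\gamma}\pi_B^\gamma$. Apply this at the interior states of $\omega$, and apply (3) on its edges. For a path of positive probability with $t\ge1$, we obtain

$$
\mathbb P(\omega)\,e^{-\kappa\Sigma_t}\le\frac{p(f_0)}{\pi(f_0)}\big[\pi_F(f_0)\mathcal F(\omega)\big]^{1-\gamma}\big[\pi_B(f_t)\mathcal B(\omega)\big]^\gamma.
$$

Now use $\pi_F\le\pi/(1-\gamma)$, $\pi_B\le\pi/\gamma$, $p\le\pi$, and $(1-\gamma)^{-(1-\gamma)}\gamma^{-\gamma}\le2$. This gives

$$
\mathbb P(\omega)\,e^{-\kappa\Sigma_t}\le2\big[p(f_0)\mathcal F(\omega)\big]^{1-\gamma}\big[\pi(f_t)\mathcal B(\omega)\big]^\gamma, \tag{6}
$$

which also holds for $t=0$.

Let $\Omega$ be the set of possible stopped paths $(X_0,\dots,X_\tau)$ with $\tau<\infty$. No path in $\Omega$ is a proper prefix of another, so $\sum_\Omega p(f_0)\mathcal F(\omega)\le1$. Every path in $\Omega$ ends in $G$ and has one of $N$ lengths, so

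$$
\sum_\Omega\pi(f_t)\mathcal B(\omega)\le N\pi(G)\le e^{-L}.
$$

Summing (6) with Hölder's inequality yields

$$
\mathbb E\big[e^{-\kappa\Sigma_\tau};\ \tau<\infty\big]\le2e^{-\gamma L}.
$$

Markov's inequality finishes the proof, because $\kappa(1-\gamma)^2-\gamma=-\gamma^2$. ∎

Write $\tau_G$ for the first time the chain visits $G$.

**Corollary 4.4 (Speed Limit).** *Fix $\beta,\delta>0$. If $|a|\le\delta$ and $\mathbb P(\tau_G\le t)\ge\frac12$, then*

$$
t\ge(1-o(1))\,\frac{8\log(1/p(G))}{\delta^2\tanh^2(1/\beta)}\qquad\text{as }p(G)\to0,
$$

*uniformly over state spaces, base models and scores.*

*Proof.* We may assume $t+1\le\log^2(1/p(G))$. Take $I=\{0,\dots,t\}$, so that $L\sim\log(1/p(G))$. Once $L\ge8$, take $\gamma=\sqrt{2/L}$. Since $2e^{-2}<\frac12$, some successful path has cost above $(\sqrt L-\sqrt2)^2$. Its cost is at most $t\rho^2\delta^2/8$. ∎

The usual chain-rule estimate for KL divergence allows a gain of $\theta^2/8$ nats per round, even under detailed balance. The rate $\delta^2\tanh^2\theta/8$ vanishes when either the reward or the defect does.

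The theorem also applies in three related settings.

- **Other first drafts.** If $\mu_0\le Kp$, the same proof gives the result with $L-\log K$ in place of $L$.
- **Other perturbations.** The proof uses $w(f)w(g)$ only as a symmetric function with values in $[1,e^{2\theta}]$. Any such function may replace it.
- **Multi-turn RL.** With discount $\lambda<1$, the optimal KL-regularized value $U$ is the unique solution of the soft Bellman equation (Geist et al., 2019). For $u=U+h$, this equation reads $u=\beta\log Pe^{\theta[(1-\lambda)h+\lambda u]}$. The right side is a contraction that preserves $[0,1]^{\mathcal S}$. So the optimal policy has the form (1), with score $(1-\lambda)h+\lambda u\in[0,1]$.

### 4.2 The Optimal Constant

**Theorem 4.5 (Sharpness).** *Fix $\beta,\eta>0$. For every sufficiently small $\delta>0$, there is a sequence of base models with $|a|\le\delta$, and of scores $h$, such that $G=\{h=1\}$ satisfies $p(G)\to0$ and*

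$$
\mathbb P\Big(\tau_G\le(1+\eta)\frac{8\log(1/p(G))}{\delta^2\tanh^2(1/\beta)}\Big)\to1.
$$

*Consequently, for no $\beta$ can the coefficient $\rho^2/8$ in Theorem 4.3 be lowered.*

*Proof.* Fix $\alpha\in(0,1)$ and put

$$
W_\alpha=e^{\alpha\theta},\qquad\rho_\alpha=\tanh(\alpha\theta),\qquad\sigma=\tanh(\delta/2),\qquad y=1-\rho_\alpha\sigma.
$$

**The model.** States are pairs $(i,\ell)$, with rail $i\in\{0,1\}$ and level $\ell\in\{0,\dots,K\}$. Define a directed flow $J$ as follows.

- For $0\le\ell<K$, it sends $y^\ell$ from $(1,\ell)$ to $(1,\ell+1)$, and $y^\ell$ from $(0,\ell+1)$ to $(0,\ell)$.
- For $0<\ell<K$, it sends $y^{\ell-1}(1-y)$ from $(1,\ell)$ to $(0,\ell)$.
- It sends $1$ from $(0,0)$ to $(1,0)$, and $y^{K-1}$ from $(1,K)$ to $(0,K)$.

Inflow equals outflow at every state. Hence $C\propto(1+\sigma)J+(1-\sigma)J^{\top}$ is the stationary flow of an irreducible kernel with $|a|=\delta$ on every edge.

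Set $h=1$ on level $K$ and $h(i,\ell)=\alpha i$ below it. Then $\log(1/p(G))=K\log(1/y)+O(1)$ as $K\to\infty$. The level of $X_0$ has geometric tails, uniformly in $K$.

**The speed.** For $1\le\ell\le K-2$, the tuned transition probabilities are proportional to these weights:

| | up | down | change rail |
|---|---|---|---|
| rail 1 | $W_\alpha(1+\sigma)y$ | $W_\alpha(1-\sigma)$ | $(1+\sigma)(1-y)$ |
| rail 0 | $(1-\sigma)y$ | $1+\sigma$ | $W_\alpha(1-\sigma)(1-y)$ |

On rail $i$, let $d_i$ be the mean change of level and $r_i$ the probability of changing rail. As $\sigma\to0$,

$$
d_1=\sigma\big(1-\tfrac{\rho_\alpha}2\big)+O(\sigma^2),\qquad d_0=-\sigma\big(1+\tfrac{\rho_\alpha}2\big)+O(\sigma^2),\qquad \frac{r_0}{r_1}=W_\alpha^2+O(\sigma).
$$

The function $\ell+i\,(d_1-d_0)/(r_0+r_1)$ has the same drift on both rails, namely

$$
d=\frac{r_0d_1+r_1d_0}{r_0+r_1}=\sigma\Big(\frac{W_\alpha^2-1}{W_\alpha^2+1}-\frac{\rho_\alpha}2\Big)+O(\sigma^2)=\frac{\rho_\alpha\sigma}2+O(\sigma^2).
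$$

This is positive for small $\delta$.

**The hitting time.** First consider the tuned chain with $K=\infty$. By Azuma's inequality, it avoids level 0 forever with positive probability when started high enough. Being irreducible, it is transient and visits level 0 finitely often. The strong law for martingales with bounded increments then shows that its level grows at speed $d$ almost surely.

The finite chain has the same transitions until it reaches level $K-1$. It therefore reaches that level at time $(1+o(1))K/d$ in probability. The remaining time is bounded in probability. Indeed, the transitions near the top do not depend on $K$, the positive speed ensures returns to level $K-1$, and each visit there enters $G$ with probability bounded below.

Thus $\log(1/p(G))/\tau_G$ converges in probability to

$$
d\log(1/y)=\frac{\rho_\alpha^2\delta^2}{8}\big(1+O(\delta)\big).
$$

Choose $\alpha$ close to 1 and then $\delta$ small. Finally, a smaller coefficient in Theorem 4.3 would improve Corollary 4.4 and contradict these examples. ∎

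## 5 Behavior under Verifiable Rewards

We now fix the base model and choose only the reward. A *verifier* is a score with values in $\{0,1\}$, and $R_t$ is then the accuracy after $t$ rounds. The same verifier is used for training and for evaluation.

**Assumption 5.1 (Local Edits).** Answers lie in $\mathcal S=A^n$ for a finite alphabet $A$. The base model picks a uniformly random position and changes its symbol from $j$ to $k$ with probability $Q_{jk}$. The kernel $Q$ is irreducible, has zero diagonal, and does not depend on $n$.

A symbol may stand for a step of a proof or a line of a program. If $q$ is the stationary law of $Q$, then $p=q^{\otimes n}$. The defect of an edit $j\to k$ is $\log\big(q_jQ_{jk}/(q_kQ_{kj})\big)$. Hence $P$ satisfies detailed balance exactly when $Q$ does.

### 5.1 A Ratchet View

We show that a small periodic ripple in the reward turns any violation of detailed balance into a systematic drift.

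Let $x(f)\in\mathbb R^A$ be the vector of symbol frequencies of $f$. An edit $j\to k$ changes $nx$ by $D=e_k-e_j$. For a probability vector $x$, write $\mathbb E_x$ for expectation when this edit has probability $x_jQ_{jk}$. Put

$$
H=\Big\{z\in\mathbb R^A:\sum_jz_j=0\Big\},\qquad \mathcal Lz=(Q^\top-\mathrm{Id})z,\qquad \phi(\xi)=\mathbb E_q\,e^{\mathrm i\xi\cdot D}.
$$

Then $\mathbb E_xD=\mathcal L(x-q)$. In particular, $\mathbb E_qD=0$.

**Lemma 5.2 (Nonzero Drift).** *If $Q$ violates detailed balance, there is $\xi\in\mathbb R^A$ with $\phi(\xi)\ne1$, $\phi(2\xi)\ne1$, and*

$$
v:=\frac12\,|1-\phi(\xi)|^2\ \nabla\,\mathrm{Im}\,\frac1{1-\phi(\xi)}\ \in H\setminus\{0\}.
$$

*Proof.* The vector $v$ lies in $H$ because $D$ does. The function $\phi$ is analytic and nonconstant, so the first two conditions hold on a nonempty open set.

Suppose $v$ vanishes on this set. Then $\mathrm{Im}\,\phi=b\,|1-\phi|^2$ on some ball, for a constant $b$. By analyticity this holds on all of $\mathbb R^A$. The left side is odd and the right side is even, so $\mathrm{Im}\,\phi\equiv0$. Thus $D$ and $-D$ have the same law. This says $q_jQ_{jk}=q_kQ_{kj}$ for all $j,k$, a contradiction. ∎

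For the rest of this subsection, assume that $Q$ violates detailed balance and fix such a $\xi$. By irreducibility, all eigenvalues of $\mathcal L$ on $H$ have negative real part. Equip $H$ with the inner product

$$
\langle y,z\rangle=\int_0^\infty (e^{s\mathcal L}y)\cdot(e^{s\mathcal L}z)\,ds.
$$

Then $\langle z,\mathcal Lz\rangle=-\frac12z\cdot z\le-\lambda\|z\|^2$ for some $\lambda>0$. The solution of $\zeta'=\mathcal L\zeta+v$ with $\zeta(0)=0$ is

$$
\zeta(s)=z_*-e^{s\mathcal L}z_*,\qquad z_*=-\mathcal L^{-1}v\ne0.
$$

Its distance from $z_*$ decreases strictly to zero.

For a ripple amplitude $\varepsilon$, define a slow coordinate and a fast phase:

$$
z(f)=\frac{x(f)-q}{\varepsilon^2},\qquad \psi(f)=n\,\xi\cdot x(f).
$$

Let $f^{\ell\to k}$ denote $f$ with position $\ell$ changed to $k$.

**Lemma 5.3 (Tracking at All Times).** *There are $\varepsilon_0,K_0>0$, depending only on $Q,\xi,\beta$, with the following property. Let $n^{-1/8}\le\varepsilon\le\varepsilon_0$. Suppose that for every $f$ there is $\bar w(f)\in[1,W]$ such that, whenever $Q_{jk}>0$,*

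$$
\Big|\frac1n\sum_{\ell:f_\ell=j}w(f^{\ell\to k})-x_j(f)\,\bar w(f)\big(1+\varepsilon\cos(\psi(f)+\xi_k-\xi_j)\big)\Big|\le\varepsilon^3. \tag{7}
$$

*Then $\ \sup_{t\ge0}\mathbb E\|z(X_t)-\zeta(t/n)\|^2\le K_0\varepsilon$.*

*Proof.* All implied constants depend only on $Q,\xi,\beta$.

**Step 1: one round.** Condition on $X_t=f$, and write $x,z,\psi$ for the values at $f$. Let $D$ be the next increment of $nx$. Put $\psi'=\psi+\xi\cdot D$ and $m=1+\|z\|$, and set

$$
\phi_1=\phi(\xi),\qquad\phi_2=\phi(2\xi),\qquad u=\mathbb E_q[De^{\mathrm i\xi\cdot D}]=-\mathrm i\nabla\phi(\xi).
$$

By (1) and (7), the law of $D$ is, up to $O(\varepsilon^3)$, its law under $\mathbb E_x$ reweighted by $1+\varepsilon\cos\psi'$. The factor $\bar w(f)$ cancels. So for a bounded function $\Phi$ of $D$,

$$
\begin{aligned}
\mathbb E\Phi&=\mathbb E_x\Phi+\frac{\varepsilon\,\mathrm{Cov}_x(\Phi,\cos\psi')}{1+\varepsilon\,\mathbb E_x\cos\psi'}+O(\varepsilon^3)\\
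&=\mathbb E_x\Phi+\varepsilon\,\mathrm{Cov}_q(\Phi,\cos\psi')\big(1-\varepsilon\,\mathrm{Re}(\phi_1e^{\mathrm i\psi})\big)+O(\varepsilon^3m).
\end{aligned}
$$

The second line uses $x-q=\varepsilon^2z$. Three instances of this formula are

$$
\begin{aligned}
\mathbb ED&=\varepsilon^2\mathcal Lz+\varepsilon\,\mathrm{Re}(ue^{\mathrm i\psi})-\tfrac{\varepsilon^2}2\,\mathrm{Re}\big(u\bar\phi_1+u\phi_1e^{2\mathrm i\psi}\big)+O(\varepsilon^3m),\\
\mathbb Ee^{\mathrm i\psi'}&=\phi_1e^{\mathrm i\psi}+\tfrac\varepsilon2\big(1-|\phi_1|^2+(\phi_2-\phi_1^2)e^{2\mathrm i\psi}\big)+O(\varepsilon^2m),\\
\mathbb Ee^{2\mathrm i\psi'}&=\phi_2e^{2\mathrm i\psi}+O(\varepsilon m).
\end{aligned}
$$

**Step 2: removing the oscillation.** Define

$$
\chi(\psi)=\mathrm{Re}\big(\varepsilon u_1e^{\mathrm i\psi}+\varepsilon^2u_2e^{2\mathrm i\psi}\big),\qquad
u_1=\frac u{1-\phi_1},\qquad u_2=\frac{u_1(\phi_2-\phi_1^2)-u\phi_1}{2(1-\phi_2)}.
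$$

In $\mathbb E[D+\chi(\psi')-\chi(\psi)]$, the terms in $e^{\mathrm i\psi}$ and $e^{2\mathrm i\psi}$ cancel. The constant term is $\varepsilon^2$ times

$$
\tfrac12\,\mathrm{Re}\big[u_1(1-|\phi_1|^2)-u\bar\phi_1\big]
=\tfrac12\,\mathrm{Re}\Big[u\,\frac{1-\bar\phi_1}{1-\phi_1}\Big]
=\tfrac12|1-\phi_1|^2\,\mathrm{Im}\frac{\nabla\phi(\xi)}{(1-\phi_1)^2}=v.
$$

Therefore

$$
\mathbb E[D+\chi(\psi')-\chi(\psi)]=\varepsilon^2(\mathcal Lz+v)+O(\varepsilon^3m). \tag{8}
$$

**Step 3: contraction.** Let

$$
Y_t=z(X_t)+\frac{\chi(\psi(X_t))}{n\varepsilon^2}-\zeta(t/n).
$$

Since $1/n\le\varepsilon^8$, the middle term is $O(\varepsilon^7)$. The curve $\zeta$ and its first two derivatives are bounded, so (8) gives

$$
\mathbb E[Y_{t+1}-Y_t\mid X_t]=\frac1n\Big(\mathcal LY_t+O\big(\varepsilon(1+\|Y_t\|)\big)\Big).
$$

Also $\|Y_{t+1}-Y_t\|^2=O(n^{-2}\varepsilon^{-4})=O(\varepsilon/n)$. Expanding the square, and taking $\varepsilon_0$ small, we obtain

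$$
\mathbb E\|Y_{t+1}\|^2\le\Big(1-\frac\lambda n\Big)\mathbb E\|Y_t\|^2+O\Big(\frac\varepsilon n\Big).
$$

The symbols of $X_0$ are independent, so $\mathbb E\|Y_0\|^2=O(1/(n\varepsilon^4))=O(\varepsilon)$. Induction on $t$ finishes the proof. ∎

The curve $\zeta$ does not depend on $\bar w$. The ripple determines where the chain goes, which leaves us free to choose the score it finds there.

### 5.2 The Dichotomy

**Theorem 5.4 (Dichotomy for Self-Correction).** *Suppose Assumption 5.1 holds, and fix any $\beta>0$.*

*(a) If $Q$ satisfies detailed balance, then for every $n$, every verifier and every $t$,*

$$
R_t\le e^{2/\beta}R_0\qquad\text{and}\qquad\tfrac12(R_t+R_{t+1})\ge R_0.
$$

*(b) If $Q$ violates detailed balance, then for every continuous $R^\star:[0,\infty]\to[0,1]$ there are verifiers $h_n:A^n\to\{0,1\}$ such that, as $n\to\infty$,*

$$
\sup_{t\ge1}\big|R_t-R^\star(t/n)\big|\to0,\qquad R_0\to\frac{R^\star(0)}{R^\star(0)+e^{1/\beta}(1-R^\star(0))}.
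$$

*In particular, some verifiers give $R_0\to0$ and $\inf_{t\ge n}R_t\to1$. Others give $R_0\to1$ and $\sup_{t\ge n}R_t\to0$.*

*Proof.* Part (a) follows from Proposition 4.1. For (b), take $\varepsilon=n^{-1/8}$ and $n$ large.

**Step 1: the landscape.** The map $s\mapsto\|\zeta(s)-z_*\|$ is a homeomorphism from $[0,\infty]$ onto $[0,\|z_*\|]$. So there is a uniformly continuous $\omega:H\to[1,W]$, depending only on $\min\{\|z-z_*\|,\|z_*\|\}$, with

$$
\omega(\zeta(s))=\frac W{W-(W-1)R^\star(s)}. \tag{9}
$$

Let $\omega_n(z)$ be $\inf_y\{\omega(y)+\|z-y\|/\varepsilon\}$, clipped to the interval $[\frac1{1-\varepsilon},\frac W{1+\varepsilon}]$. Then $\omega_n$ is $(1/\varepsilon)$-Lipschitz and converges uniformly to $\omega$. Define

$$
\bar w(f)=\omega_n(z(f)),\qquad\tilde w(f)=\bar w(f)\big(1+\varepsilon\cos\psi(f)\big)\in[1,W].
$$

One edit changes $\bar w$ by $O(1/(n\varepsilon^3))=O(\varepsilon^5)$. Hence $\tilde w$ satisfies (7) with error at most $\varepsilon^3/2$.

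**Step 2: rounding to a verifier.** Independently for each $f$, set $h(f)=1$ with probability $(\tilde w(f)-1)/(W-1)$, and $h(f)=0$ otherwise. Then $w=e^{\theta h}$ has mean $\tilde w$. For each $f$ and $j\ne k$, consider the bad event

$$
\Big|\sum_{\ell:f_\ell=j}(w-\tilde w)(f^{\ell\to k})\Big|>\frac{n\varepsilon^3}2.
$$

The sum has at most $n$ terms, and they are independent. By Hoeffding's inequality, the event has probability at most

$$
b_n=2\exp\Big(-\frac{n^{1/4}}{2(W-1)^2}\Big).
$$

Each variable $h(g)$ occurs in at most $n|A|$ bad events. So each event shares variables with at most $d_n=n^2|A|$ others. The local lemma (Erdős and Lovász, 1975) states that all the events can be avoided if $4b_nd_n\le1$, which holds for large $n$. Fix such an outcome as $h_n$. Now (7) holds at every $f$, and Lemma 5.3 applies.

**Step 3: the accuracy.** Multiplying (7) by $Q_{jk}$ and summing gives $Z(f)=\omega_n(z(f))+O(\varepsilon)$. Since $\omega$ is bounded and uniformly continuous, Lemma 5.3 yields

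$$
\sup_{t\ge0}\mathbb E\big|Z(X_t)-\omega(\zeta(t/n))\big|\to0.
$$

For a verifier, $Z=1+(W-1)Ph$ and $Th=W\,Ph/Z$. Hence

$$
R_{t+1}=\frac W{W-1}\,\mathbb E\Big[1-\frac1{Z(X_t)}\Big],\qquad R_0=\frac{\mathbb EZ(X_0)-1}{W-1}.
$$

Substituting (9), and using the uniform continuity of $R^\star$, proves both limits. For the last assertion, take $R^\star(s)=\min\{s,1\}$ or $R^\star(s)=1-\min\{s,1\}$. ∎

In the collapsing example, the reward is exactly the quantity being evaluated and the one-step policy is exactly optimal. From every draft, the tuned model is at least as likely as the base model to produce a correct revision, since $Th=W\,Ph/Z\ge Ph$. Yet iterating the base model keeps the accuracy near 1, while iterating the tuned model drives it to 0.

With graded scores, the construction is explicit and the gain is exponential.

**Theorem 5.5 (Exponential Gain).** *Suppose Assumption 5.1 holds and $Q$ violates detailed balance. For every $\beta>0$ and $\eta\in(0,\frac12)$, there are $b>0$ and scores $h_n:A^n\to[0,1]$ such that, for all large $n$,*

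$$
p(h_n\ge\eta)\le e^{-bn},\qquad\inf_{t\ge n}\mathbb P\big(h_n(X_t)\ge1-\eta\big)\ge1-\eta.
$$

*Proof.* Let $3r=\inf_{s\ge1}\|\zeta(s)\|$. This is at least $\|z_*\|-\|e^{\mathcal L}z_*\|>0$. Fix $\varepsilon\le\varepsilon_0$ with

$$
K_0\varepsilon\le\eta r^2\qquad\text{and}\qquad\beta\log\frac{1+\varepsilon}{1-\varepsilon}<\eta.
$$

Let $\omega(z)$ equal $\frac1{1-\varepsilon}$ for $\|z\|\le r$, equal $\frac W{1+\varepsilon}$ for $\|z\|\ge2r$, and be affine in $\|z\|$ in between. Set

$$
h_n(f)=\beta\log\big[\omega(z(f))\,(1+\varepsilon\cos\psi(f))\big]\in[0,1].
$$

One edit changes $\omega(z(f))$ by $O(1/n)$, so (7) holds for large $n$.

If $\|z(f)\|\le r$, then $h_n(f)<\eta$. The first claim follows from Hoeffding's inequality for the frequencies $x(X_0)$. If $\|z(f)\|\ge2r$, then $h_n(f)>1-\eta$. For $t\ge n$, Lemma 5.3 and Markov's inequality give $\mathbb P(\|z(X_t)\|<2r)\le K_0\varepsilon/r^2\le\eta$. ∎

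Sampling from the base model needs exponentially many attempts to match these $n$ rounds. By Theorem 4.3, order $n$ rounds are also necessary.

## 6 Conclusion

For bounded rewards, detailed balance makes self-correction harmless on average and limits its gain to a factor $e^{2/\beta}$. Each further nat of advantage over repeated sampling asymptotically requires $8\coth^2(1/\beta)$ units of squared defect along the trajectory, and this constant is optimal. For local edits, every violation of detailed balance permits exponential gains, and it also permits complete collapse. A small measured defect therefore limits how fast the model can leave its base distribution, but gives no bound on how far it eventually goes that is uniform in the length of the answer.

These results concern the exact KL-regularized optimum and a Markov model of revision. The verifiers in Theorem 5.4(b) are worst-case constructions, and we do not claim that natural verifiers behave like them. The speed limit holds for every defect bound $\delta$ and is shown to be attained as $\delta\to0$. We have not determined the optimal rate at a fixed $\delta$.

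## References

- R. Bao and S. Liang. Predicting nonlinear response to strong perturbations in nonequilibrium kinetic schemes. arXiv:2412.19602, 2024.
- A. Bensoussan, J.-L. Lions, and G. Papanicolaou. *Asymptotic Analysis for Periodic Structures*. North-Holland, 1978.
- P. Erdős and L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, 1975.
- M. Geist, B. Scherrer, and O. Pietquin. A theory of regularized Markov decision processes. ICML, 2019.
- A. Hallak and G. Dalal. On the products of stochastic and diagonal matrices. arXiv:2304.11634, 2023.
- J. J. Hopfield. Kinetic proofreading: a new mechanism for reducing errors in biosynthetic processes requiring high specificity. *PNAS* 71, 1974.
- J. Huang et al. Large language models cannot self-correct reasoning yet. ICLR, 2024.
- A. Kumar et al. Training language models to self-correct via reinforcement learning. arXiv:2409.12917, 2024.
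- E. Kwon, H.-M. Chun, H. Park, and J. S. Lee. Fluctuation-response inequalities for kinetic and entropic perturbations. arXiv:2411.18108, 2024.
- T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.
- A. Murugan, D. A. Huse, and S. Leibler. Discriminatory proofreading regimes in nonequilibrium systems. *Physical Review X* 4, 2014.
- J. A. Owen, T. R. Gingrich, and J. M. Horowitz. Universal thermodynamic bounds on nonequilibrium response with biochemical applications. *Physical Review X* 10, 2020.
- K. Ptaszyński, T. Aslyamov, and M. Esposito. Dissipation bounds precision of current response to kinetic perturbations. arXiv:2406.08361, 2024.
- R. Rafailov et al. Direct preference optimization: your language model is secretly a reward model. arXiv:2305.18290, 2023.
- P. Reimann. Brownian motors: noisy transport far from equilibrium. *Physics Reports* 361, 2002.
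- D. Rohatgi et al. Taming imperfect process verifiers: a sampling perspective on backtracking. arXiv preprint, 2025.
- Z.-Y. Song, Q.-H. Cao, M.-x. Luo, and H. X. Zhu. Detailed balance in large language model-driven agents. arXiv:2512.10047, 2025.
- Z.-Y. Song and H. X. Zhu. Potential emergence in LLM agents: a statistical physics perspective. arXiv:2611.27618, 2026.
- Z. Tan and Y. Hong. A theoretical lens for RL-tuned language models via energy-based models. arXiv preprint, December 2025.
- Z. Yang et al. A probabilistic inference scaling theory for LLM self-correction. arXiv preprint, 2025.
- Y. Yue et al. Does reinforcement learning really incentivize reasoning capacity in LLMs beyond the base model? arXiv:2504.13837, 2025.
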